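\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\textsc{Proof:}}{\mbox{ } \hfill $\Box$ \vspace{2mm}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ls}{\lambda^S}
\newcommand{\lo}{\lambda^O}
\newcommand{\ps}{p^S}
\newcommand{\po}{p^O}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \sc Optimal Ladders of Temporary Life Annuities to Minimize the Probability of Lifetime Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the probability of lifetime ruin of an individual who trades in a Black--Scholes market and who may, at any time, irreversibly buy life-contingent income for any future dates, up to her rate of consumption. Immediate, deferred, and temporary annuities are thus all available. Mortality and consumption may depend on age. We prove that the optimal strategy exists and is unique. From every positive wealth below the safe level, the individual holds a temporary annuity that pays for all her consumption up to a moving horizon, and she holds nothing for later dates. The horizon is the earliest date at which she might still be ruined. For constant hazard rates and consumption, we determine exactly when she ever extends her annuity to the whole of life. We also find the ruin probability up to constant factors. For large Sharpe ratios it contains Bramson's logarithmic correction.
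\end{abstract}

\section{Introduction}

In this paper, we ask which life annuity an individual should buy, and when, if she wants to minimize the probability of running out of money before she dies, the {\it probability of lifetime ruin}. Earlier work on this criterion fixes a contract and optimizes its purchase. We let the individual design the contract as well. Her control is then an entire schedule of future income, which she may raise at any time but never lower.

For an expected utility maximizer with no bequest motive, \cite{yaari} and \cite{davidoff} made the case for full annuitization. Irreversible purchases over time were studied by \cite{my}, for deferred annuities by \cite{habib}, and recently with capital injections by \cite{huang}. The design of the contract was taken up by \cite{scott}. They showed that a utility maximizer who annuitizes a limited sum at a single date should direct it to the {\it latest} ages.

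\cite{mr} proposed the probability of lifetime ruin as a measure of a retiree's risk, and \cite{young04} minimized it over investment strategies. \cite{mmy} added immediate life annuities and found that none are bought below the {\it safe level}, the wealth at which ruin can be excluded altogether. Our starting point is \cite{by}, who consider one deferred life annuity. They report the same behavior, subject to an inequality that they check numerically, and they suggest it as a reason for the thin demand for such contracts. Later papers changed the terms of trade, by allowing surrender \citep{wy} or by bounding the rate of purchase \citep{ly}, but kept a single whole life contract. We know of no earlier solution of the ruin problem with a choice of maturities.

We find that the reluctance to annuitize disappears when the individual can choose. For arbitrary continuous, positive hazard rates and any positive consumption schedule, Theorem~\ref{thm:main} shows that there is exactly one optimal strategy. The individual buys an annuity at once, however poor she is. This annuity is temporary and pays for all her consumption while it lasts. She extends its term as time goes on, and she never holds income beyond a gap in her cover. Thus she annuitizes the {\it earliest} dates first, in the order opposite to that of \cite{scott}.

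Theorems~\ref{thm:const} and~\ref{thm:age} decide whether the term ever becomes infinite. For instance, take level consumption, interest rate $r>0$, and fairly priced annuities with constant hazard rate $\lambda$. Starting below the safe level, the individual has a positive chance of ever buying a whole life annuity if and only if the Sharpe ratio is less than
\[
\sqrt{2r}+\sqrt{2\lambda}.
\]
Below this threshold, the ruin probability vanishes linearly at the safe level. Above it, the ruin probability vanishes like an explicit higher power, with a logarithmic factor.

The paper is organized as follows. Section 2 describes the market. In Section 3, we reduce the infinite-dimensional control, path by path, to one increasing process, which we call a ladder. In Section 4, we construct the optimal ladder from a sequence of optimal stopping problems and recover the ruin probability by a Legendre transform. Here we use the martingale method (see \cite{ks}), the description of a monotone control by its passage times (as in \cite{bk}), and the lattice argument of \cite{topkis}. The problem is not convex, and Lemma~\ref{lem:smooth} is what closes the duality gap. Section 5 treats the purchase of a whole life annuity, Section 6 gives an example, and Section 7 concludes.

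\section{Minimizing the Probability of Lifetime Ruin}

In this section, we describe the financial market and the annuities on offer, and we state the problem.

\subsection{Financial model}

There is a riskless asset with interest rate $r\ge0$ and a risky asset with price dynamics $dS_t=\mu S_t\,dt+\sigma S_t\,dB_t$, in which $\mu>r$ and $\sigma>0$. The filtration $\{\F_t\}$ is the augmented filtration of the Brownian motion $B$. Put
\[
\theta=\frac{\mu-r}{\sigma},\qquad m=\frac{\theta^2}{2},\qquad Z_t=e^{-\theta B_t-mt}.
\]
On bounded time intervals we use the measure $\Q$ with density $Z_t$ on $\F_t$. Under $\Q$, the process $\tilde B_t=B_t+\theta t$ is a Brownian motion.

The time of death $\tau_d$ is finite and independent of $B$, with hazard rate $\ls(t)$. Annuities are priced with a hazard rate $\lo(t)$. Both rates are continuous and positive on $[0,\infty)$. We write $\ps$ and $\po$ for the corresponding survival functions and $f=\ls\ps$ for the density of $\tau_d$.

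The individual consumes at a deterministic rate $c(s)>0$, net of any pension. We assume that $c$ is Borel and locally bounded. Define
\begin{equation}
k(s)=c(s)e^{-rs}\po(s),\qquad K(h)=\int_0^hk(s)\,ds,\qquad \bar w=K(\infty),
\end{equation}
and assume that $\bar w<\infty$. Then $K(h)$ is the price at time $0$ of a temporary life annuity that pays for her consumption until $h$, and $\bar w$ is the safe level. The map $K$ is an increasing homeomorphism of $[0,\infty]$ onto $[0,\bar w]$.

\subsection{Annuities of all maturities}

At time $u$, one unit of income on $[s,s+ds]$, payable if the individual is then alive, costs $e^{-r(s-u)}\po(s)\,ds/\po(u)$. Let $A_t(s)$ be the rate of income for date $s$ that she has bought up to and including time $t$, with $A_{0-}=0$. Let $\pi_t$ be the amount she holds in the risky asset.

We call $(A,\pi)$ {\it admissible} if the following hold. The process $\pi$ is progressively measurable, with $\int_0^t\pi_u^2du<\infty$ almost surely for all $t$. For each $t$, the map $(\omega,s)\mapsto A_t(s)$ is $\F_t\otimes\mathcal B$-measurable. For each $s$, the map $t\mapsto A_t(s)$ is non-decreasing, right-continuous, and constant on $[s,\infty)$. Finally,
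\begin{equation}\label{eq:cap}
0\le A_t(s)\le c(s).
\end{equation}

Her discounted spending on consumption and premiums through time $t$ is
\begin{equation}
\Gamma_t=\int_0^te^{-rs}\big(c(s)-A_s(s)\big)\,ds+\int_0^\infty e^{-rs}\po(s)\int_{[0,t]}\frac{d_uA_u(s)}{\po(u)}\,ds,
\end{equation}
and her wealth $W$ is given by
\begin{equation}
e^{-rt}W_t=w+\int_0^te^{-ru}\sigma\pi_u\,d\tilde B_u-\Gamma_t .
\end{equation}
The time of ruin is $\tau_0=\inf\{t\ge0:W_t<0\}$. So an individual with zero wealth is not ruined as long as annuities pay for her consumption. The minimum probability of lifetime ruin is
\begin{equation}
\psi(w)=\inf_{(A,\pi)}\P(\tau_0<\tau_d)=\inf_{(A,\pi)}\E\big[\ps(\tau_0)\big].
\end{equation}

\begin{remark}
The bound (\ref{eq:cap}) is the admissibility condition of \cite{by}, imposed at each date. For their contract it costs nothing, but here it is a real restriction. It says that annuities are bought in order to be consumed. Without it, the individual could roll all her wealth through very short contracts, and purchases would in effect be reversible.
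\end{remark}

A simple example shows why the shape of the contract matters. Suppose the individual spends all of $w\in(0,\bar w)$ on annuities at time $0$. If she buys the whole life income $(w/\bar w)\,c(\cdot)$, she is ruined immediately. If she buys the income $c(\cdot)$ up to $K^{-1}(w)$, the same premium carries her to that date. In the next section, we apply this rearrangement to an arbitrary strategy.

\section{Annuity Ladders}

In this section, we show that it is enough to control the term of a single temporary annuity.

\subsection{Reduction to ladders}

A {\it ladder} is an adapted, non-decreasing, right-continuous process $H$ with values in $[0,\infty]$ such that $H_{0-}=0$ and
\begin{equation}\label{eq:ladder}
H_t\wedge t=H_\infty\wedge t\quad\text{for all }t\ge0,
\end{equation}
in which $H_\infty=\lim_{t\to\infty}H_t$. It describes the purchases $A_t(s)=c(s)\one_{\{s\le H_t\}}$. Condition (\ref{eq:ladder}) says that once time overtakes the horizon $H$, the horizon never moves again. Since $\{H_\infty<t\}=\{H_t<t\}$, the variable $H_\infty$ is a stopping time. Date $s$ is paid for at time
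\[
T_s=\inf\{t\ge0:H_t\ge s\}.
\]
We have $T_s\le s$ if $s\le H_\infty$, and $T_s=\infty$ otherwise. Paying for consumption as it occurs corresponds to $T_s=s$.

\begin{lemma}\label{lem:reduce}
Let $(A,\pi)$ be admissible, and set $M_{0-}=0$ and
\begin{equation}\label{eq:M}
M_t=K(t)+\int_t^\infty e^{-rs}\po(s)A_t(s)\,ds .
\end{equation}
Define $H_t=K^{-1}(M_t)$ for $t<\tau_0$, and $H_t=K^{-1}(M_{\tau_0-})$ for $t\ge\tau_0$. Then $H$ is a ladder and $H_\infty\ge\tau_0$. Combined with the investment $\pi\one_{[0,\tau_0)}$, it produces the same wealth as $(A,\pi)$ before $\tau_0$, and its time of ruin is at least $H_\infty$.
\end{lemma}

\begin{proof}
Treat consumption paid out of wealth as a purchase made at the last moment. That is, put $\tilde A_t(s)=A_t(s)+(c(s)-A_s(s))\one_{\{t\ge s\}}$. Then $M_t=\int_0^\infty e^{-rs}\po(s)\tilde A_t(s)\,ds$. Hence $M$ is adapted, non-decreasing, and right-continuous, with $K(t)\le M_t\le\bar w$. By Fubini's theorem,
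\begin{equation}\label{eq:Gamma}
\Gamma_t=\int_{[0,t]}\frac{dM_u}{\po(u)} .
\end{equation}
We have $H_t\ge t$ before $\tau_0$, and $H$ is constant from $\tau_0$ on. Thus $H$ is a ladder and $H_\infty\ge\tau_0$.

For the purchases described by a ladder, (\ref{eq:M}) equals $K(H_t)$ when $t\le H_\infty$. By (\ref{eq:Gamma}), the ladder $H$ therefore requires the same spending as $A$ before $\tau_0$, and none on $[\tau_0,H_\infty]$.
\end{proof}

We call $H$ the ladder {\it associated} with $(A,\pi)$. The proof makes no use of the dynamics of the risky asset.

\subsection{A static problem}

Put $X_t=Z_t/\po(t)$. This process is a strict submartingale, which expresses the mortality credit lost by postponing a purchase. Define the {\it risk} and the {\it cost} of a ladder by
\begin{equation}
\Rc(H)=\E\big[\ps(H_\infty)\big],\qquad \Cc(H)=\E\int_{[0,\infty)}X_t\,dK(H_t).
\end{equation}

\begin{lemma}\label{lem:static}
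The ladder associated with an admissible strategy has cost at most $w$. Conversely, any ladder of cost at most $w$ can be financed so that $\tau_0\ge H_\infty$. Hence
\begin{equation}\label{eq:static}
\psi(w)=\inf\{\Rc(H):\Cc(H)\le w\}.
\end{equation}
If the associated ladder has cost exactly $w$, then
\begin{equation}\label{eq:W}
W_t=\frac{e^{rt}}{Z_t}\,\E\Big[\int_{(t,\infty)}X_u\,dK(H_u)\,\Big|\,\F_t\Big]\quad\text{on }\{t<\tau_0\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N_t=e^{-rt}W_t$ before $\tau_0$, and freeze $N$ at its left limit from $\tau_0$ on, with $N_{0-}=w$. By (\ref{eq:Gamma}) and It\^o's formula,
\begin{equation}\label{eq:Lambda}
\Lambda_t=Z_tN_t+\int_{[0,t]}X_u\,dK(H_u)
\end{equation}
is a non-negative local martingale with $\Lambda_0=w$. It is a supermartingale, so it dominates $\E[\int_{[0,\infty)}X\,dK(H)\,|\,\F_t]$. This gives $\Cc(H)\le w$, and it gives (\ref{eq:W}) when $\Cc(H)=w$.

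Conversely, suppose that $\Cc(H)\le w$, and set $\Lambda_t=w-\Cc(H)+\E[\int_{[0,\infty)}X\,dK(H)\,|\,\F_t]$. Write $d\Lambda=\varphi\,dB$ by martingale representation, and define $N\ge0$ by (\ref{eq:Lambda}). Then
\[
dN_t=(\varphi_t/Z_t+\theta N_t)\,d\tilde B_t-dK(H_t)/\po(t).
\]
With $\pi_t=e^{rt}(\varphi_t/Z_t+\theta N_t)/\sigma$, we get $W_t=e^{rt}N_t\ge0$ for $t\le H_\infty$.
\end{proof}

\section{Representation of $\psi$ as a Legendre Transform and the Optimal Strategy}

In this section, we minimize the Lagrangian of (\ref{eq:static}) and show that its minimizer solves the ruin problem.

\subsection{A related sequence of optimal stopping problems}

For $y\ge0$, define
\begin{equation}
\Lc_y(H)=\Rc(H)+y\,\Cc(H),\qquad \hat\psi(y)=\inf_H\Lc_y(H).
\end{equation}
We call a minimizer {\it $y$-optimal}. The Lagrangian is an integral over dates:
\begin{equation}\label{eq:dates}
\Lc_y(H)=\int_0^\infty\E\Big[f(s)\one_{\{T_s=\infty\}}+y\,k(s)X_{T_s}\one_{\{T_s<\infty\}}\Big]\,ds .
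\end{equation}
We refer to the quantity in brackets as the {\it contribution} of date $s$.

If $H$ and $H'$ are ladders, so are $H\vee H'$ and $H\wedge H'$. Their purchase times are $T_s\wedge T'_s$ and $T_s\vee T'_s$, respectively. Therefore,
\begin{equation}\label{eq:modular}
\Phi(H\vee H')+\Phi(H\wedge H')=\Phi(H)+\Phi(H')\quad\text{for }\Phi=\Rc,\ \Cc,\ \Lc_y .
\end{equation}

\begin{lemma}\label{lem:lattice}
Let $0<y\le y'$. If $H$ is $y$-optimal and $H'$ is $y'$-optimal, then $H\vee H'$ is $y$-optimal. The same holds within any class of ladders that is closed under $\vee$ and $\wedge$.
\end{lemma}

\begin{proof}
By (\ref{eq:modular}),
\[
\frac{\Lc_y(H\vee H')-\Lc_y(H)}{y}+\frac{\Lc_{y'}(H\wedge H')-\Lc_{y'}(H')}{y'}
=\Big(\frac1y-\frac1{y'}\Big)\big(\Rc(H\vee H')-\Rc(H)\big)\le0 .
\]
Both terms on the left are non-negative, so both vanish.
\end{proof}

We also need ladders that start later. For $h\ge t$, a {\it ladder from $(t,h)$} is defined as before, but on $[t,\infty)$, with $H_{t-}=h$, and adapted to the increments of $B$ after $t$. Its {\it value at $x$} is
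\[
\E\Big[\ps(H_\infty)+\int_{[t,\infty)}X^{t,x}_u\,dK(H_u)\Big],\qquad X^{t,x}_u=xX_u/X_t .
\]
Lemma~\ref{lem:lattice} applies to these ladders, with $x$ in place of $y$.

Fix $n\ge1$, and put $\Delta=\bar w/n$ and $s_j=K^{-1}(j\Delta)$. This cuts the future into $n$ blocks $(s_j,s_{j+1}]$ of equal price. A {\it grid ladder} is a ladder with values in $\{s_0,\dots,s_n\}$. It buys the blocks in order, and it buys block $j$ either by time $s_j$ or never. Set $U_n=0$ and, for $j=n-1,\dots,0$, $t\le s_j$, and $x>0$,
\begin{equation}\label{eq:U}
U_j(t,x)=\inf_{t\le\nu\le s_j}\E\Big[\min\big\{\ps(s_j),\ \Delta X^{t,x}_\nu+U_{j+1}(\nu,X^{t,x}_\nu)\big\}\Big],
\end{equation}
in which $\nu$ ranges over stopping times. Up to sign and additive constants, these are the values of nested American puts. Define the barriers
\[
\beta_j(t)=\sup\{x>0:U_j(t,x)=\Delta x+U_{j+1}(t,x)\},\qquad\sup\emptyset=0 .
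\]
For $y>0$, let $H^{y,n}$ be the following grid ladder. Once the earlier blocks are bought, it buys block $j$ at the first time $t\le s_j$ at which $yX_t\le\beta_j(t)$. If there is no such time, it remains at $s_j$.

\begin{lemma}\label{lem:grid}
For $y>0$, we have $\hat\psi(y)\le\Lc_y(H^{y,n})=U_0(0,y)\le\hat\psi(y)+y\bar w/n$.
\end{lemma}

\begin{proof}
We use the standard facts that a finite-horizon stopping problem for $X$ with a bounded continuous payoff has a continuous value function, and that it is optimal to stop when value and payoff first agree; see \cite{ps}. By backward induction, $U_j(t,x)$ is the least value at $x$ of a grid ladder from $(t,s_j)$, and it is attained.

For $t<s_j$, we have $U_j(t,x)<\ps(s_j)$, because $U_{j+1}(\cdot,x)\le\bar wx$ and $X_{s_j}^{t,x}$ can be arbitrarily small. Hence it is optimal to buy block $j$ when $U_j=\Delta x+U_{j+1}$ first holds. If this equality holds at $(t,x')$, some optimal grid ladder for $x'$ buys at once. By Lemma~\ref{lem:lattice}, so does some optimal grid ladder for each $x<x'$. Thus the equality holds exactly for $x\le\beta_j(t)$, and $\Lc_y(H^{y,n})=U_0(0,y)$.

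For the last inequality, let $H$ be any ladder. For $u\in[0,1)$, define $H^{(u)}$ by
\[
K(H^{(u)}_t)=\min\big\{\bar w,\ \Delta\lfloor K(H_t)/\Delta+1+u\rfloor\big\},\qquad t\ge0 .
\]
This process dominates $H$ and is constant once $H$ is. So it is a grid ladder, and $\Rc(H^{(u)})\le\Rc(H)$. The average of $K(H^{(u)}_t)$ over $u$ equals $\min\{\bar w,K(H_t)+\Delta\}$. The Stieltjes measure of this average is at most $dK(H)$ plus a mass $\Delta$ at time $0$. Hence $\int_0^1\Lc_y(H^{(u)})\,du\le\Lc_y(H)+y\Delta$.
\end{proof}

\subsection{The optimal ladder}

Let $V(t,x)$ be the infimum of the values at $x$ of ladders from $(t,t)$, so that $V(0,\cdot)=\hat\psi$. The function $V(t,\cdot)$ is concave and non-decreasing, and $0\le V(t,x)\le\min(1,\bar wx)$. It follows that it is $\bar w$-Lipschitz in $x$ and $1$-Lipschitz in $\log x$. Since each ladder's value is affine in $x$, countably many ladders suffice to approximate $V(t,x)$ at all $x$. We can therefore paste nearly optimal ladders at time $t$ in a measurable way.

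\begin{lemma}\label{lem:smooth}
For $t,y>0$,
\begin{equation}\label{eq:sandwich}
\po(t)\,\E V(t,yX_t)\le\hat\psi(y)\le\E V(t,yX_t)+y\int_0^tc(s)\,ds .
\end{equation}
Moreover, $\hat\psi$ is continuously differentiable on $(0,\infty)$.
\end{lemma}

\begin{proof}
For the upper bound, take $H_u=u$ on $[0,t)$ and continue with a nearly optimal ladder from $(t,t)$.

For the lower bound, let $H$ be any ladder. Conditionally on $\F_t$, the process $(H_u\vee t)_{u\ge t}$ is a ladder from $(t,t)$. Its risk, and its cost after time $t$, are at most those of $H$. Its purchase at time $t$ has expected cost at most
\[
\E[X_tK(H_t)]=\frac1{\po(t)}\E\int_{[0,t]}Z_u\,dK(H_u)\le\frac1{\po(t)}\E\int_{[0,t]}X_u\,dK(H_u).
\]
Thus $\E V(t,yX_t)\le\Lc_y(H)/\po(t)$.

Now, $z\mapsto\E V(t,e^zX_t)$ is the convolution of a $1$-Lipschitz function with a Gaussian density of variance $\theta^2t$. Its second derivative is therefore bounded by $1/(\theta\sqrt t)$. By (\ref{eq:sandwich}), for fixed $y$ and small $t$ and $\delta$,
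\[
\big|\hat\psi(ye^{\delta})+\hat\psi(ye^{-\delta})-2\hat\psi(y)\big|=O\big(t+\delta^2/\sqrt t\,\big).
\]
With $t=\delta^{4/3}$, the right side is $o(\delta)$. So the one-sided derivatives of the concave function $\hat\psi$ agree everywhere, and its derivative is continuous.
\end{proof}

\begin{lemma}\label{lem:unique}
For each $y>0$, there is a unique $y$-optimal ladder $H^y$. It is non-increasing in $y$, its cost is $\hat\psi'(y)$, and for all $t,s\in[0,\infty)$,
\begin{equation}\label{eq:essinf}
\{H^y_t\ge s\}=\big\{\P(H^y_\infty\ge s\,|\,\F_t)=1\big\}\quad\text{almost surely.}
\end{equation}
Almost surely, $H^{y,2^i}_t\to H^y_t$ as $i\to\infty$ at every continuity point $t>0$ of $H^y$.
\end{lemma}

\begin{proof}
{\it Existence.} Consider first a monotone sequence of ladders $H^i$. Identity (\ref{eq:ladder}) passes to the limit in $i$, and letting $t\to\infty$ then shows that $\lim_t\lim_iH^i_t=\lim_iH^i_\infty$. Hence the right-continuous version $H$ of $\lim_iH^i$ is a ladder, and $\Rc(H^i)\to\Rc(H)$. The measures $dK(H^i)$ converge vaguely on $[0,\infty)$ to $dK(H)$, and $X$ is positive and continuous. By Fatou's lemma, $\Lc_y(H)\le\liminf_i\Lc_y(H^i)$.

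Call $\Lc_y(H)-\hat\psi(y)\ge0$ the gap of $H$. By (\ref{eq:modular}), the gap of a maximum or minimum of two ladders is at most the sum of their gaps. By Lemma~\ref{lem:grid}, the gaps of the ladders $H^{y,2^i}$ are summable. Applying the preceding paragraph twice, we see that the right-continuous versions of $\limsup_iH^{y,2^i}$ and $\liminf_iH^{y,2^i}$ have gap zero. This proves existence. The asserted convergence will follow from uniqueness.

{\it Proof of (\ref{eq:essinf}).} Let $H$ be any $y$-optimal ladder. One inclusion is clear. For the other, suppose that
\[
F=\{H_t<s\}\cap\{\P(H_\infty\ge s\,|\,\F_t)=1\}
\]
has positive probability. On $F$, replace $H_u$ by $H_u\vee s$ for $u\ge t$. This gives a ladder with the same terminal value. It changes the purchase time of a date $v\le s$ only on $F_v=F\cap\{H_t<v\}$, where $t<T_v\le v$. For $v$ close to $s$, we have $\P(F_v)>0$. Whenever $\P(F_v)>0$, optional sampling gives
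\[
\E[X_{T_v};F_v]>\E[Z_{T_v};F_v]/\po(t)=\E[X_t;F_v].
\]
So the new ladder is strictly cheaper, a contradiction.

{\it Uniqueness.} The cost of a $y$-optimal ladder is a supergradient of $\hat\psi$ at $y$, so it equals $\hat\psi'(y)$. All $y$-optimal ladders therefore have the same risk. If $H$ and $H'$ are $y$-optimal, so is $H\vee H'$. Because $\ps$ is strictly decreasing, $H_\infty=H_\infty\vee H'_\infty=H'_\infty$ almost surely. Then (\ref{eq:essinf}) gives $H=H'$. Monotonicity in $y$ now follows from Lemma~\ref{lem:lattice}.
\end{proof}

So far, the optimal ladder might simply pay for consumption as it occurs. The next lemma excludes this.

\begin{lemma}\label{lem:positive}
For each $y>0$, either $H^y\equiv0$ or $H^y_0>0$.
\end{lemma}

\begin{proof}
If $\hat\psi(y)=1$, the zero ladder is optimal. Assume that $\hat\psi(y)<1$, and write $H=H^y$.

We first show that early ruin requires a sizable move of $Z$. By (\ref{eq:sandwich}),
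\[
V(t,y_1)\le\hat\psi(y)/\po(t)+\bar w\,\E|y_1-yX_t| .
\]
So we can fix $y<y_2<y_1$ and $t>0$ such that $y_2\le y_1\po(t)$ and $y_1K(t)+V(t,y_1)<\ps(t)$. Fix a ladder $G$ from $(t,t)$ whose value at $y_1$ is less than $\ps(t)-y_1K(t)$. Let $\zeta=\inf\{u:yZ_u\ge y_2\}$.

On the event $\{H_\infty<t\wedge\zeta\}$, modify $H$ so that it equals $u$ at times $u\in[H_\infty,t)$ and follows $G$ from time $t$. On this event, $y\,\E[X_u|\F_{H_\infty}]\le y_1$ for $u\in[H_\infty,t]$. Conditionally on $\F_{H_\infty}$, the modification thus replaces the term $\ps(H_\infty)$ in the Lagrangian by an amount smaller than $\ps(t)$. By optimality, the event is null. That is, $H_\infty\ge t\wedge\zeta$.

Next, let $s<t$ and $\nu=T_s\wedge\zeta$. If $T_s=\infty$, then $\zeta\le H_\infty<s$, so $\nu\le s$ in all cases. With $\lambda_*=\min_{[0,t]}\lo$,
\begin{equation}\label{eq:short}
\E[X_{T_s};T_s<\infty]\ge\E^{\Q}\big[1/\po(\nu);\,\nu<\zeta\big]\ge1+\lambda_*\E^{\Q}[\nu]-\frac{\Q(\nu=\zeta)}{\po(t)} .
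\end{equation}
Since $\log Z_u=-\theta\tilde B_u+mu$, for small $s$ the event $\{\nu=\zeta\}$ forces $|\tilde B_\nu|\ge\log(y_2/y)/(2\theta)$. The Markov and Burkholder--Davis--Gundy inequalities, with exponent four, give
\[
\Q(\nu=\zeta)\le C\,\E^{\Q}[\nu^2]\le Cs\,\E^{\Q}[\nu],
\]
with $C$ independent of $s$. So there is $\delta>0$ such that the right side of (\ref{eq:short}) is at least $1$ for all $s\le\delta$. By (\ref{eq:dates}), $\Lc_y(H\vee\delta)\le\Lc_y(H)$. Uniqueness gives $H_0\ge\delta$.
\end{proof}

\subsection{Relation between $\hat\psi$ and the minimum probability of ruin}

We now solve the problem of Section 2.

\begin{thm}\label{thm:main}
Let $0<w<\bar w$. There is $y>0$ with $\hat\psi'(y)=w$, and
\begin{equation}\label{eq:Leg}
\psi(w)=\hat\psi(y)-wy=\max_{x\ge0}\,[\hat\psi(x)-wx].
\end{equation}
The ladder $H^*=H^y$, financed as in Lemma~\ref{lem:static}, is optimal among all admissible strategies. Moreover:
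\begin{enumerate}
\item The optimal strategy is unique. Every optimal $(A,\pi)$ has $\tau_0=H^*_\infty$. For each $t$, almost surely on $\{t<\tau_0\}$, its wealth is given by (\ref{eq:W}) with $H=H^*$, and
\[
A_t(s)=c(s)\one_{\{s\le H^*_t\}}\quad\text{for almost every }s>t .
\]
\item The horizon $H^*_t$ is the essential infimum of the conditional law of $\tau_0$ given $\F_t$.
\item We have $0<H^*_0<\infty$. For each $t$, we have $H^*_t>t$ almost surely on $\{t<\tau_0\}$.
\item The process $H^*$ is non-decreasing in $w$, path by path.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\hat\psi$ is bounded and concave, $\hat\psi'(\infty)=0$. As $y\downarrow0$, we have $\Rc(H^y)\le\bar wy\to0$, so $H^y_\infty\to\infty$ in probability. Since $X\ge Z$, optional sampling gives
\[
\bar w\ge\hat\psi'(y)=\Cc(H^y)\ge\int_0^\infty k(s)\,\E[Z_s;H^y_\infty\ge s]\,ds\longrightarrow\bar w .
\]
By Lemma~\ref{lem:smooth}, there is $y>0$ with $\Cc(H^y)=\hat\psi'(y)=w$. Any ladder with $\Cc(H)\le w$ satisfies
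\[
\Rc(H)\ge\hat\psi(y)-y\,\Cc(H)\ge\hat\psi(y)-wy=\Rc(H^y),
\]
and equality forces $H=H^y$. With Lemma~\ref{lem:static}, this proves (\ref{eq:Leg}) and the optimality of $H^*$.

Let $(A,\pi)$ be optimal. By the last display, its associated ladder is $H^*$, and $\tau_0=H^*_\infty$. So (\ref{eq:W}) holds, and statement 2 is (\ref{eq:essinf}). For rational $s>t$, let
\[
F=\Big\{t<\tau_0,\ \int_s^\infty A_t(v)\,dv>0\Big\}\in\F_t .
\]
On $F\cap\{\tau_0<s\}$, formula (\ref{eq:M}) gives $M_{\tau_0-}>K(\tau_0)$, that is, $H^*_\infty>\tau_0$. This event is therefore null, and (\ref{eq:essinf}) shows that $H^*_t\ge s$ on $F$. Thus, on $\{t<\tau_0\}$, we have $A_t=0$ almost everywhere beyond $H^*_t$. Because $M_t=K(H^*_t)$ and $A_t\le c$, we then have $A_t=c$ almost everywhere on $(t,H^*_t)$. This proves statement 1.

Since $H^*$ has cost $w>0$, Lemma~\ref{lem:positive} gives $H^*_0>0$. Also, $K(H^*_0)\le w<\bar w$. Fix $t>0$. On $\{H^*_t=t\}$, the continuation of $H^*$ given $\F_t$ almost surely attains $V(t,yX_t)$, for otherwise we could paste a better one. The problem defining $V(t,\cdot)$ is, up to scaling, our original one with shifted data. The continuation makes no initial purchase, so by Lemma~\ref{lem:positive} it is constant, and $\tau_0=t$. This proves statement 3. Statement 4 holds because both $\hat\psi'(y)$ and $H^y$ are non-increasing in $y$.
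\end{proof}

\begin{remark}
Statement 2 has a plain meaning: the individual annuitizes exactly those dates that she is certain to reach solvent. By statements 1 and 3, no strategy that uses only whole life annuities, immediate or deferred, is optimal at any $w\in(0,\bar w)$.
\end{remark}

The solution can be computed with any method for American options. Let $\psi_n(w)=\sup_{y>0}[U_0(0,y)-wy]$, with $U_0$ from (\ref{eq:U}). Lemma~\ref{lem:grid} and (\ref{eq:Leg}) give
\[
\psi(w)\le\psi_n(w)\le\psi(w-\bar w/n),\qquad \bar w/n<w<\bar w .
\]
By Lemma~\ref{lem:unique}, the barrier strategies $H^{y,2^i}$ converge almost surely to the optimal ladder.

\section{Purchase of a Whole Life Annuity}

In this section, we determine when $H^*_t=\infty$ can occur at a finite time $t$, and we find the size of $\psi$ near the safe level.

\subsection{The option to postpone one payment}

Consider a single payment that can be made at any time up to a deadline $h$, or skipped for a penalty $1/x$. Relative to paying at once, its least cost is
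\begin{equation}
J(h,x)=\inf_{\nu\le h}\E\big[\min(X_\nu,1/x)\big]\in(0,1].
\end{equation}
The function $J$ is non-increasing in both arguments. Write $J_u$ for the same function with hazard rate $\lo(u+\cdot)$. Stopping before the deadline with $X_\nu>1/x$ is no better than waiting until the deadline. So the dynamic programming principle takes the form
\begin{equation}\label{eq:dpp}
J(h+u,x)=\inf_{\nu\le u}\E\Big[X_\nu\big(\one_{\{\nu<u\}}+J_u(h,xX_u)\one_{\{\nu=u\}}\big)\Big].
\end{equation}

\begin{lemma}\label{lem:tube}
Let $u>0$ and $\lambda_*=\min_{[0,u]}\lo$. There is a constant $C_u$, independent of $h$ and $x$, such that $J_u(h,C_ux)\ge e^{-\lambda_*u/2}$ implies $J(h+u,x)=1$.
\end{lemma}

\begin{proof}
Let $N$ be the $\Q$-martingale $e^{\lambda_*t/2}\cos(\sqrt{\lambda_*}\,\tilde B_t)$, stopped at its first zero. If $N_u>0$, then $|\tilde B_u|<\pi/(2\sqrt{\lambda_*})$, so $X_u$ is at most a constant $C_u$. Under the hypothesis, the expectation in (\ref{eq:dpp}) is therefore at least $\E^{\Q}[N_\nu]=1$.
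\end{proof}

\begin{lemma}\label{lem:perp}
If $\liminf_{t\to\infty}\lo(t)>m$, there is $\eta>0$ such that $J(h,x)=1$ for all $h\ge0$ and $x\le\eta$.
\end{lemma}

\begin{proof}
Choose $q,u>0$ such that $\lo\ge(1+q)m$ on $[u,\infty)$. Then $X^{-q}$ is a supermartingale after time $u$. Put $x_q=q/(1+q)$ and $g(x)=1-(x_q/x)^q/(1+q)$. The function $g$ is concave and tangent to the identity at $x_q$, so $g(x)\le\min(x,1)$. Since $g(X^{u,x_q})$ is a submartingale, $J_u(h,x_q)=1$ for all $h$. Apply Lemma~\ref{lem:tube}, and take $\eta=x_q/C_u$.
\end{proof}

Now suppose that $\lo$ is constant, and define
\begin{equation}\label{eq:kappa}
\kappa=\Big(\max\big\{\sqrt m-\sqrt{\lo},\,0\big\}\Big)^2,\qquad
\alpha=\begin{cases}0,&m<\lo,\\[1mm] \frac12,&m=\lo,\\[1mm] \frac32\sqrt{m/\lo},&m>\lo.\end{cases}
\end{equation}
Put $b(h)=e^{-\kappa h}(1+h)^{-\alpha}$. We write $\lesssim$, $\gtrsim$, and $\asymp$ for bounds up to positive constants that depend only on the parameters of the model.

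Where $J<1$, the function $J(h,e^\xi)$ formally solves $J_h=mJ_{\xi\xi}+(m+\lo)J_\xi+\lo J$. After a change of variables, this is the free-boundary problem of Fisher--KPP type studied by \cite{bbp} and \cite{bpt}. The factor $(1+h)^{-\alpha}$ in $b$ is the logarithmic delay of the front, discovered for the Fisher--KPP equation by \cite{bramson}. We claim no novelty for the position of the front. To avoid having to identify the two problems, we prove the bounds that we need directly. The idea of comparing with killed heat flows is taken from \cite{hnrr}.

\begin{lemma}\label{lem:front}
Let $\lo$ be constant. There is $\eta>0$ such that $J(h,x)=1$ whenever $x\le\eta\,b(h)$. Moreover, $\sup_{h\ge0}J(h,Lb(h))\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
If $m<\lo$, then $b\equiv1$, and the claims follow from Lemma~\ref{lem:perp} and $J\le1/x$. Assume that $m\ge\lo$, and put $a=\sqrt{\lo/m}\le1$. Note that $a\alpha=3/2$ if $a<1$, and $a\alpha=1/2$ if $a=1$.

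{\it Step 1: change of measure.} Let $\tilde\P$ have the density process
\[
X_t^{1-a}e^{a\kappa t}=e^{-(1-a)\theta B_t-\kappa t}.
\]
Under $\tilde\P$, the process $Y_t=z+\log X_t-\kappa t$ is a driftless Brownian motion with variance $2mt$, started at $z$. Set $v(h,z)=e^{az}J(h,e^{z-\kappa h})$. Then $v\le e^{az}$ and $v(0,z)=\min(e^{az},e^{-(1-a)z})$, and (\ref{eq:dpp}) becomes
\[
v(h+u,z)=\inf_{\nu\le u}\tilde\E\big[e^{aY_\nu}\one_{\{\nu<u\}}+v(h,Y_u)\one_{\{\nu=u\}}\big].
\]

Let $P^\ell_u$ be the semigroup of $Y$ killed at $-\ell$. In the variable $\zeta=z+\ell\ge0$, its kernel is
\[
G_u(\zeta,\zeta')=(4\pi mu)^{-1/2}e^{-(\zeta-\zeta')^2/(4mu)}\big(1-e^{-\zeta\zeta'/(mu)}\big).
\]
This kernel is symmetric and satisfies
\begin{equation}\label{eq:kernel}
G_u\lesssim\zeta\zeta'u^{-3/2},\qquad\int_0^\infty G_u\,d\zeta\lesssim\zeta'u^{-1/2},\qquad\int_0^\infty\zeta\,G_u\,d\zeta=\zeta' .
\end{equation}
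Also, $G_u\gtrsim\zeta\zeta'u^{-3/2}$ when $\zeta,\zeta'\le3\sqrt u$.

Stopping when $Y$ hits $-\ell$ gives, for $\zeta\ge0$,
\begin{equation}\label{eq:up}
v(h+u,z)\le e^{-a\ell}e^{-\zeta^2/(4mu)}+P^\ell_uv(h,\cdot)(z).
\end{equation}
In the other direction, for bounded $g$,
\begin{equation}\label{eq:low}
0\le g(z)\le\min\{v(h,z),\,ae^{-a\ell}(z+\ell)_+\}\ \text{ for all }z\quad\Longrightarrow\quad v(h+u,\cdot)\ge P^\ell_ug .
\end{equation}
Indeed, (\ref{eq:kernel}) gives $P^\ell_tg(z)\le ae^{-a\ell}(z+\ell)_+\le e^{az}$ for all $t$. So the martingale $P^\ell_{u-t}g(Y_t)$, stopped when $Y$ hits $-\ell$, lies below the payoff.

{\it Step 2: lower bound.} Apply (\ref{eq:low}) with $h=\ell=0$ and $g=\min(az_+,v(0,\cdot))$. For $u\ge1$ and $z\in[\sqrt u,2\sqrt u]$, we obtain
\[
v(u,z)\gtrsim u^{-1}\int_0^{\sqrt u}z'g(z')\,dz'\gtrsim u^{1/2-a\alpha}.
\]
Apply (\ref{eq:low}) again, with $h=u$, $\ell=\alpha\log u$, and $g$ a small constant multiple of $u^{1/2-a\alpha}\one_{[\sqrt u,2\sqrt u]}$. For $u$ so large that $\ell\le\sqrt u$, this gives $v(2u,1-\ell)\gtrsim u^{-a\alpha}$. Since $e^{1-\ell-2\kappa u}\ge b(2u)$, it follows that $J(2u,b(2u))\gtrsim1$.

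For $h$ in a bounded interval, $J(h,b(h))\ge J(h,1)$ is also bounded below. So we can fix $u>0$ with $e^{-\lo u/2}\le\inf_hJ(h,b(h))$. Lemma~\ref{lem:tube} and the monotonicity of $J$ give the first claim, with $\eta=1/C_u$.

{\it Step 3: upper bound.} We show that
\begin{equation}\label{eq:vup}
v(h,\zeta-\alpha\log h)\lesssim h^{-a\alpha}(1+\zeta),\qquad h\ge2,\ \zeta\ge0 .
\end{equation}
This says that $J(h,e^\zeta h^{-\alpha}e^{-\kappa h})\lesssim(1+\zeta)e^{-a\zeta}$. Together with $J\le1/x$ for $h\le2$, it implies the second claim.

If $a=1$, then $v(0,\cdot)\le1$, and (\ref{eq:vup}) follows from (\ref{eq:kernel}) and one application of (\ref{eq:up}), starting from $v(0,\cdot)$. If $a<1$, define
\[
I(h)=\int\big(z+\alpha\log(2h)\big)_+\,v(h,z)\,dz,\qquad h\ge1 .
\]
Because $v(h,z)\le\tilde\E[v(0,Y_h)]\lesssim e^{-(1-a)z}$ for $h\le2$, the function $I$ is bounded on $[1,2]$. Use (\ref{eq:up}) with $u=h$ and $\ell=\alpha\log(2h)$. The first bound in (\ref{eq:kernel}) gives
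\begin{equation}\label{eq:vI}
v(2h,\zeta-\ell)\lesssim h^{-3/2}\big(1+\zeta I(h)\big).
\end{equation}
Next, $I(2h)$ is the integral of $v(2h,\zeta-\ell)$ against $(\zeta+\alpha\log2)_+$. For $\zeta<0$, use $v\le e^{az}$. For $\zeta\ge0$, use (\ref{eq:up}) and the last two relations in (\ref{eq:kernel}). We obtain
\[
I(2h)\le\big(1+Ch^{-1/2}\big)I(h)+Ch^{-1/2}.
\]
The errors are summable along $h,2h,4h,\dots$, so $I$ is bounded on $[1,\infty)$. Now (\ref{eq:vI}) gives (\ref{eq:vup}).
\end{proof}

\subsection{Constant hazard rates}

Suppose that $\ls$, $\lo$, and $c$ are constant, and put $\rho=r+\lo$. Then $\bar w=c/\rho$ and $K(h)=\bar w(1-e^{-\rho h})$. With $\kappa$ and $\alpha$ from (\ref{eq:kappa}), define
\begin{equation}
\gamma=\frac{\ls+\kappa}{r+\lo},\qquad\eps=1-\frac{w}{\bar w}.
\end{equation}

\begin{thm}\label{thm:const}
The following hold for all $w\in(0,\bar w)$, with constants independent of $w$.
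\begin{enumerate}
\item If $\gamma<1$, or if $\gamma=1$ and $m<\lo$, then $\P(H^*_t=\infty)>0$ for every $t>0$, and $\psi(w)\asymp\eps$.
\item In all other cases, almost surely $H^*_t<\infty$ for every $t<\infty$, and
\[
\psi(w)\asymp\eps^{\gamma}\big(\log(e/\eps)\big)^{-\alpha}.
\]
\item The initial term $H^*_0$ is bounded in $w$ if $\gamma<1$. If $\gamma>1$, then $H^*_0=\rho^{-1}\log(1/\eps)+O(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Put
\[
\chi(s)=e^{(\rho-\ls)s}b(s)=e^{-\rho(\gamma-1)s}(1+s)^{-\alpha}.
\]
In case 1, $\inf\chi>0$. In case 2, $\chi$ decreases to $0$, and a bounded shift of $s$ changes $\chi(s)$ by a bounded factor.

The contribution of date $s$ in (\ref{eq:dates}) is at least $\min\{f(s),yk(s)X_{T_s\wedge s}\}$. Suppose that $s>t$ and that date $s$ has not been paid for before time $t$. Given $\F_t$, its expected contribution is then at least
\[
yk(s)X_t\,J\big(s-t,\ yX_tk(s)/f(s)\big).
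\]
Let $\eta_1=\eta\ls/c$, with $\eta$ from Lemma~\ref{lem:front}. Since $J(s-t,\cdot)\ge J(s,\cdot)$, we conclude:
\begin{equation}\label{eq:now}
\text{if }yX_t\le\eta_1\chi(s),\text{ then paying at time $t$ minimizes the expected contribution of date $s$.}
\end{equation}
Below, $y$ is the multiplier of Theorem~\ref{thm:main}, and $y_*$ denotes other multipliers.

{\it Case 1.} Let $y_*=\eta_1\inf\chi$. By (\ref{eq:now}) at $t=0$, we have $\hat\psi(y_*)=\bar wy_*$. Also, $\hat\psi(x)\le\min(1,\bar wx)$. So (\ref{eq:Leg}) gives $y_*\bar w\eps\le\psi(w)\le\eps$.

Fix $t\in(0,H^*_0)$. On the event $\{yX_t\le y_*\}$, replace $H^*$ by $\infty$ from time $t$ on. The result is a ladder, and by (\ref{eq:now}) its Lagrangian is no larger. By uniqueness, $H^*_t=\infty$ on this event, which has positive probability. Larger $t$ follow by monotonicity.

{\it Case 2: the ruin probability.} Let $s=\rho^{-1}\log(1/\eps)$. We must show that $\psi(w)\asymp\eps\chi(s)$. For the lower bound, take $h=s+\rho^{-1}\log2$ and $y_*=\eta_1\chi(h)$. Applying (\ref{eq:now}) to the dates up to $h$ gives $\hat\psi(y_*)\ge y_*K(h)=y_*\bar w(1-\eps/2)$. Hence $\psi(w)\ge y_*\bar w\eps/2\gtrsim\eps\chi(s)$.

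For the upper bound, we may assume that $\eps<1/2$. Take $h=s-\rho^{-1}\log2$. By Lemma~\ref{lem:front}, for a constant $L$ and $x=Lb(h)$, there is a stopping time $\nu\le h$ with $\E[\min(X_\nu,1/x)]\le1/2$. Buy cover up to $h$ at time $0$. At time $\nu$, buy all the rest if $xX_\nu\le1$, and otherwise buy nothing more. This ladder has cost
\[
\bar w(1-2\eps)+2\eps\bar w\,\E[X_\nu;\,xX_\nu\le1]\le w
\]
and risk
\[
e^{-\ls h}\,\P(xX_\nu>1)\le e^{-\ls h}x/2=L\eps\chi(h)\lesssim\eps\chi(s).
\]

{\it Case 2: the horizon stays finite.} Fix $t$ and $h>t$, and let $F=\{H^*_t>h\}$. On $F$, the dates beyond $h$ contribute to $\Lc_y(H^*)$ at least
\begin{equation}\label{eq:tail}
y\big(\bar w-K(h)\big)\,\E\Big[\min_{u\le t}X_u;\ H^*_t=\infty\Big].
\end{equation}
Compare $H^*$ with the following ladder. Before time $t$, it equals $H^*\wedge h$. From time $t$ on, it equals $H^*$ off $F$. On $F$, it treats all dates beyond $h$ as one block, to be bought at an optimal time in $[t,h]$ or never. Only the contribution just considered changes, and its new value is
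\[
y\big(\bar w-K(h)\big)\,\E\Big[X_t\,J\big(h-t,\ y\bar we^{-(\rho-\ls)h}X_t\big);\ F\Big].
\]
The second argument of $J$, divided by $b(h-t)$, is at least $X_t/\chi(h)$ times a positive number that does not depend on $h$. This ratio tends to $\infty$ with $h$. By Lemma~\ref{lem:front} and dominated convergence, the last expectation tends to $0$. Since $H^*$ is optimal, the expectation in (\ref{eq:tail}) vanishes. Thus $\P(H^*_t=\infty)=0$.

{\it The initial term.} Let $\gamma<1$, so that $\chi(s)\to\infty$. For $w\ge\bar w/2$, we have $y\le2/\bar w$, because $wy\le\hat\psi(y)\le1$. Choose $h$ with $\eta_1\chi\ge2/\bar w$ on $[h,\infty)$. If $H^*_0\ge h$, then (\ref{eq:now}) shows that the ladder $H\equiv\infty$ is $y$-optimal, contrary to uniqueness and $H^*_0<\infty$. So $H^*_0<h$. The bound extends to smaller $w$ by monotonicity.

Let $\gamma>1$ and $s=\rho^{-1}\log(1/\eps)$. The budget gives $H^*_0\le s$. For $\eps<1/2$, (\ref{eq:Leg}) gives
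\[
y\eps\bar w\le\psi(w-\eps\bar w)\lesssim\eps\chi(s).
\]
Since $\chi$ decays exponentially, there is a constant $C$ such that $y\le\eta_1\chi(s-C)$ whenever $s\ge C$. By (\ref{eq:now}) and uniqueness, $H^*_0\ge s-C$.
\end{proof}

\subsection{Age-dependent hazard rates}

We return to general $\ls$, $\lo$, and $c$. If the pricing hazard rate is eventually large, as under the Gompertz law, the Sharpe ratio drops out of the criterion.

\begin{thm}\label{thm:age}
Suppose that $\liminf_{t\to\infty}\lo(t)>m$, and let $0<w<\bar w$. Then $\P(H^*_t=\infty)>0$ for some $t<\infty$ if and only if
\begin{equation}\label{eq:crit}
\delta\triangleq\inf_{h\ge0}\frac{\ps(h)}{\bar w-K(h)}>0 .
\end{equation}
\end{thm}

\begin{proof}
Suppose that $\P(H^*_t=\infty)>0$. For $h>t$, replace $H^*$ by $H^*\wedge h$ on $\{H^*_t>h\}$. The result is a ladder; it is adapted because it equals $H^*\wedge h$ everywhere before time $t$. By optimality, (\ref{eq:tail}) is at most $\ps(h)$. This bounds the ratio in (\ref{eq:crit}) from below for $h>t$. On $[0,t]$, the ratio is positive and continuous.

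Conversely, suppose that $\delta>0$, and fix $t\in(0,H^*_0)$. We have $\ps(H^*_\infty)\ge\delta\int_0^\infty k(s)\one_{\{T_s=\infty\}}ds$. Given $\F_t$, the dates beyond $H^*_t$ therefore contribute at least
\[
yX_t\int_{H^*_t}^\infty k(s)\,J_t(s-t,\,yX_t/\delta)\,ds .
\]
By Lemma~\ref{lem:perp}, applied to $J_t$, this equals $yX_t(\bar w-K(H^*_t))$ when $X_t$ lies below a positive constant. That is the contribution of buying all these dates at time $t$. By uniqueness, $H^*_t=\infty$ on this event.
\end{proof}

\section{Numerical Example}

In this section, we evaluate the formulas of Section 5 for level consumption. If $\ls=\lo=\lambda$ is constant and $r>0$, then case 1 of Theorem~\ref{thm:const} holds exactly when $\kappa<r$, that is, when $\theta<\sqrt{2r}+\sqrt{2\lambda}$. Following \cite{by}, take $\lambda=r=0.02$ and $\sigma=0.2$. The critical Sharpe ratio is then $0.4$.
\begin{itemize}
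\item With their value $\mu=0.06$, we have $\theta=0.2$ and $\gamma=1/2$. The individual starts with a temporary annuity whose term is bounded, however close she is to the safe level. With positive probability, she later extends it for life.
\item With $\mu=0.10$, we have $\theta=0.4$, $\gamma=1$, and $\alpha=3$. She never buys a whole life annuity, and $\psi(w)\asymp\eps\,(\log(e/\eps))^{-3}$.
\item With $\mu=0.12$, we have $\theta=0.5$ and $\psi(w)\asymp\eps^{13/8}(\log(e/\eps))^{-15/4}$. Her first annuity has a term of $25\log(1/\eps)+O(1)$ years. Near the safe level she thus annuitizes all but a fraction $O(\eps)$ of her wealth, yet she never buys cover for life.
\end{itemize}

Finally, let $\lo$ be a Gompertz hazard rate, and let $\ls=\vartheta\lo$. The ratio in (\ref{eq:crit}) is asymptotic to $\lo(h)e^{rh}\po(h)^{\vartheta-1}/c$. So the individual has a positive chance of buying a whole life annuity if and only if $\vartheta\le1$, that is, if and only if she is at least as healthy as the insurer assumes. By Theorem~\ref{thm:main}, she buys temporary annuities for every $\vartheta>0$.

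\section{Summary and Conclusions}

We solved the lifetime ruin problem when life-contingent income can be bought irreversibly for every future date, up to the rate of consumption. The unique optimal strategy is a ladder of temporary annuities that reaches to the earliest possible time of ruin. It is the limit of barrier strategies given by nested optimal stopping problems, and those problems determine the ruin probability with an explicit error bound. We also gave sharp criteria for the ladder ever to become a whole life annuity.

An individual who minimizes her probability of ruin therefore wants annuities at every level of wealth. What she avoids is paying for dates that she may not reach solvent, and a whole life contract bought below the safe level forces her to do so. The reduction to ladders does not depend on the model for the risky asset. Our other results use a complete market with unrestricted borrowing, and we leave open how they change under a borrowing constraint.

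\end{document}
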